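# The spectrum of the expected posterior: a Weyl law and sharp moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a posterior density over the sampling distribution gives a Markov kernel whose eigenvalues are the squared canonical correlations between parameter and data. We find their asymptotic distribution. The family is assumed to be continuously differentiable in quadratic mean on a bounded convex domain in $\mathbb R^d$, identifiable on its closure, and to have bounded nonsingular Fisher information. For any almost everywhere positive prior density, the number of eigenvalues above $e^{-u}$ is asymptotic to $V(nu/4\pi)^{d/2}/\Gamma(1+d/2)$, where $V$ is the Jeffreys volume. For priors that are continuous and positive on the closure, we also determine how many moments of the score are needed for the leading term of Clarke and Sun's formula for the diagonal of the kernel. No extra moment is needed when $d=1$, or at almost every parameter value when $d=2$. For $d\ge3$ an integrable $d$-th moment suffices almost everywhere, and no lower moment does.

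*Key words and phrases:* Canonical correlation, Chi-squared information, expected posterior, maximal function, Weyl law.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $p_\theta$, where $\theta\in\Omega\subset\mathbb R^d$. Let $W$ be a prior with density $w$, and write $w(\theta\mid X^n)$ for the posterior density and $I(\theta)$ for the Fisher information. Clarke and Sun (1999) expanded the first two moments of the posterior density at the true parameter value. For exponential families, their leading terms are the cases $\kappa=1,2$ of

$$E_{\theta_0}w(\theta_0\mid X^n)^\kappa\sim\Big(\frac n{2\pi}\Big)^{\kappa d/2}\frac{|I(\theta_0)|^{\kappa/2}}{(1+\kappa)^{d/2}}.\tag{1.1}$$

For other families their upper bounds contain a remainder. They conjectured that it is negligible under much weaker conditions, which they left unidentified.

The expected posterior is also the kernel of an operator on $L^2(W)$,

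$$K_nf(\theta_0)=\int f(\theta)\,E_{\theta_0}w(\theta\mid X^n)\,d\theta .$$

Its eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ are the squared canonical correlations between $\theta$ and $X^n$. They measure how many features of the parameter the sample reveals. Indeed, the number exceeding $1-\varepsilon$ is the largest dimension of a space of functions in which every $f\neq0$ can be estimated with quadratic Bayes risk below $\varepsilon\int f^2dW$.

The sum of the eigenvalues is the integral of the left side of (1.1) with $\kappa=1$. This suggests two questions. How is that sum divided among the eigenvalues? And when do the eigenvalues of order one account for all of it?

We work on a bounded convex $\Omega$, with an identifiable family that is continuously differentiable in quadratic mean and has bounded nonsingular information (condition (C2) below). Put $V=\int_\Omega|I(\theta)|^{1/2}d\theta$. Theorem 3.1 answers the first question: for every almost everywhere positive prior density and every $u>0$,

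$$\#\{k:\lambda_k>e^{-u}\}\sim\frac{V}{\Gamma(1+d/2)}\Big(\frac{nu}{4\pi}\Big)^{d/2}.\tag{1.2}$$

This has the form of Weyl's law for the heat operator of the Fisher metric at time $1/n$.

The answer to the second question depends on the dimension. Suppose that $w$ is continuous and positive on $\bar\Omega$. We prove that

$$\sum_k\lambda_k^s\sim V\Big(\frac n{4\pi s}\Big)^{d/2}\tag{1.3}$$

for all $s\ge\max(1,d/2)$. For $1\le s<d/2$ it holds under an integrability condition on the moment of order $d/s$ of the score, and no lower moment suffices. The borderline case $s=d/2$ rests on a finite-sample bound for the $d$-th powers of the canonical correlations in terms of Fisher information alone (Theorem 2.1).

The same estimates give the exact moment threshold for (1.1). With no condition on the score beyond (C2), the formula holds everywhere if $\kappa d<2$. It holds almost everywhere, but not always everywhere, if $\kappa d=2$. If $\kappa d>2$ it can fail everywhere, and an integrable moment of order $\kappa d$ restores it almost everywhere. All our asymptotic statements concern leading terms. We do not treat the $O(1/n)$ corrections of Clarke and Sun.

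The kernel $K_n$ was used by Eaton (1992) to study admissibility, and the trace identity goes back to Lancaster (1958). Diaconis et al. (2008) diagonalized $K_n$ for several conjugate pairs. Klartag and Ordentlich (2024) bounded $\lambda_2$ for normal location models with general priors, and Qin et al. (2019) used power sums of eigenvalues to estimate spectral gaps. The reading of $V$ as a count of distinguishable distributions is familiar from Balasubramanian (1997). We know of no earlier result on the distribution of the eigenvalues for general families.

Formula (1.1) is a Rényi version of the expansion of Clarke and Barron (1990). Related results are in Hayashi (2019), in Yagli et al. (2018) for finite alphabets, and in Hart and Rinott (2022) for one-parameter exponential families. Lower tail bounds for integrated likelihoods appear in Ibragimov and Has'minskii (1981, Section I.5). Our result with a moment to spare is close in spirit to theirs, and the main point here is to reach the endpoint and show that it is sharp.

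Section 2 gives the finite-sample bounds and Section 3 the asymptotics. Section 4 shows that the moment conditions cannot be lowered and draws some consequences. The longer proofs are in the appendices.

## 2. Bounds for the expected posterior and its eigenvalues

### 2.1 Notation

Throughout, $\Omega$ is bounded, open and convex, and $w>0$ almost everywhere on $\Omega$. The densities $p_\theta(x)$ are jointly measurable and taken with respect to a $\sigma$-finite measure $\nu$. We use three conditions.

**(C1)** The map $\theta\mapsto\sqrt{p_\theta}$ from $\Omega$ to $L^2(\nu)$ is continuously differentiable.

The derivative has the form $\frac12\ell_\theta\sqrt{p_\theta}$, and we take a jointly measurable version of the score $\ell_\theta$. Put $I(\theta)=E_\theta\ell_\theta\ell_\theta^\top$ and $\mu_r(\theta)=E_\theta|\ell_\theta|^r$, so that $\mu_2=\operatorname{tr}I$.

**(C2)** Condition (C1) holds, $I$ is bounded and positive definite on $\Omega$, and the continuous extension of $\theta\mapsto\sqrt{p_\theta}$ to $\bar\Omega$ is one-to-one.

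The extension exists because bounded information gives

$$H(\theta,\theta'):=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}\le C|\theta-\theta'|.\tag{2.1}$$

**(C3)** The prior density is continuous and positive on $\bar\Omega$.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $Z$ is a standard normal vector in $\mathbb R^d$.

Let $M_n$ be the marginal law of $X^n$, with density $m$. Define $A_n:L^2(M_n)\to L^2(W)$ by $A_nT(\theta)=E_\theta T$. Its kernel is

$$a(\theta,x^n)=\frac{p_\theta(x^n)}{m(x^n)}=\frac{w(\theta\mid x^n)}{w(\theta)} .$$

Its adjoint is posterior expectation, so $K_n=A_nA_n^*$. With $\|\cdot\|_p$ denoting the Schatten norm, $\operatorname{tr}K_n^s=\|A_n\|_{2s}^{2s}$, which may be infinite. In particular,

$$\operatorname{tr}K_n=\iint a^2\,dM_n\,dW=\int_\Omega E_\theta w(\theta\mid X^n)\,d\theta.\tag{2.2}$$

### 2.2 Bounds on the posterior density

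The posterior density at $\theta_0$ is large only if the likelihood falls quickly near $\theta_0$. We measure this for a single observation by

$$q(\theta_0,\theta)=P_{\theta_0}\{p_\theta(X_1)<\tfrac12p_{\theta_0}(X_1)\},\qquad
\Psi_r(\theta_0,\tau)=\int_{\Omega\cap\{|\theta-\theta_0|<\tau\}}\frac{q(\theta_0,\theta)}{|\theta-\theta_0|^{d+r}}\,d\theta,$$

and write $\Psi_r(\theta_0)=\Psi_r(\theta_0,\infty)$. We first relate these quantities to the score.

**Proposition 2.1.** *Assume (C1), and let $r\ge2$ and $s\ge1$. Then, with constants depending only on $d$, $r$ and $s$,*

(a) $q(\theta_0,\theta)\le C|\theta-\theta_0|^r\sup_\Omega\mu_r$;

(b) $\int_\Omega\Psi_r(\theta)^s\,d\theta\le C\int_\Omega\mu_r(\theta)^s\,d\theta$.

*Proof.* See Appendix A. □

Part (a) alone would leave a logarithmic divergence in $\Psi_r$. Part (b) removes it on average. Next we bound the posterior density in terms of $\Psi_r$. Put $\xi_n=n^{-d/2}w(\theta_0\mid X^n)$.

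**Proposition 2.2.** *Assume (C3), and let $\kappa>0$ and $r=\kappa d$.*

(a) *We have $E_{\theta_0}w(\theta_0\mid X_1)^\kappa\le C\{1+\Psi_r(\theta_0)\}$, where $C$ depends only on $\Omega$, $\kappa$ and $\sup w/\inf w$.*

(b) *If (C2) also holds, there is a $C$ such that, for all $n$, all $\theta_0\in\Omega$ and $0<\tau\le1/2$,*

$$E_{\theta_0}(\xi_n^\kappa-C\tau^{-r})_+\le C\tau+Cn^{1-r/2}\,\Psi_r(\theta_0,\tau/\sqrt n).\tag{2.3}$$

*Proof.* See Appendix A. □

### 2.3 Bounds on the eigenvalues

The identity (2.2) extends to an inequality for higher powers, which needs none of (C1)–(C3). For a measurable set $G$ of pairs $(\theta,x^n)$, let $A_G$ be the operator with kernel $a1_G$.

**Proposition 2.3.** *For $s\ge1$,*

$$\|A_G\|_{2s}^{2s}\le\int_\Omega\big\{E_\theta[w(\theta\mid X^n)^{1/s}1_G]\big\}^s\,d\theta.\tag{2.4}$$

*Proof.* We use complex interpolation, as Russo (1977) did for the Hausdorff–Young inequality for integral operators. Put $b=a1_G$ and $\phi(\theta)=\int b^{1+1/s}dM_n$. The right side of (2.4) equals $\int\phi^sdW$.

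Shrinking $G$ can only decrease $\phi$, and Schatten norms are lower semicontinuous under weak operator convergence. By monotone approximation we may therefore assume that $b$ and $\phi$ are bounded above and away from zero on $G$. On $G$ define

$$b_0=(b^{2+1/s}/\phi)^{1/2},\qquad b_1=(b^{1+1/s}\phi^{s-1})^{1/2},\qquad b_z=b_0^{1-z}b_1^z,$$

and set $b_z=0$ off $G$. This is a bounded analytic family of kernels on $0\le\operatorname{Re}z\le1$, and $b_{1/s}=b$.

On $\operatorname{Re}z=0$, the Cauchy–Schwarz inequality and $\int b\,dW\le1$ give

$$\iint|b_zfT|\,dM_ndW\le\Big(\iint\frac{b^{1+1/s}}\phi|f|^2\Big)^{1/2}\Big(\iint b\,|T|^2\Big)^{1/2}\le\|f\|\,\|T\|.$$

So the operator norm is at most one on that line. On $\operatorname{Re}z=1$ the squared Hilbert–Schmidt norm is $\int\phi^sdW$. The three lines theorem for Schatten classes (Simon (2005), Chapter 2) bounds the $2s$-norm at $z=1/s$ by the $1/s$ power of that Hilbert–Schmidt norm. This is (2.4). □

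**Theorem 2.1.** *Assume (C1) and (C3), and let $d\ge2$ and $1\le s\le d/2$. Then*

$$\operatorname{tr}K_1^s\le C\Big\{1+\int_\Omega\mu_{d/s}(\theta)^s\,d\theta\Big\},$$

*where $C$ depends only on $\Omega$, $s$ and $\sup w/\inf w$. In particular, for every $n$,*

$$\operatorname{tr}K_n^{d/2}\le C\Big\{1+n^{d/2}\int_\Omega(\operatorname{tr}I(\theta))^{d/2}\,d\theta\Big\}.\tag{2.5}$$

*Proof.* Apply (2.4) with $G$ the whole space, then Proposition 2.2(a) with $\kappa=1/s$, and then Proposition 2.1(b). For (2.5), regard $X^n$ as one observation. Its family satisfies (C1) and has information $nI$. □

**Remark.** Inequality (2.5) is a statistical analogue of the Cwikel–Lieb–Rozenblum bound for Schrödinger operators; see Cwikel (1977). Direct approximation by step functions gives only $\lambda_k\le Cnk^{-2/d}$, which just fails to make the sum in (2.5) finite.

## 3. Asymptotics of the eigenvalues and of the diagonal

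The first result needs no continuity of the prior and no moment of the score beyond the second.

**Theorem 3.1.** *Assume (C2). Then $K_n$ is compact, and (1.2) holds for every $u>0$. Equivalently, if $k/n^{d/2}\to z\in(0,\infty)$, then*

$$\lambda_k\to\exp\Big[-4\pi\{\Gamma(1+d/2)\,z/V\}^{2/d}\Big].$$

*Moreover, (1.3) holds for every $s>d/2$.*

*Proof.* See Appendix B. □

**Remark.** For Bernoulli trials with success probability $\sin^2\theta$ on $\Omega=(0,\pi/2)$, we have $V=\pi$, and the count in (1.2) is $\sqrt{nu}$. When the success probability has a uniform prior, Diaconis et al. (2008) give $\lambda_{k+1}=\prod_{i<k}(n-i)/(n+2+i)$. This is asymptotic to $e^{-k^2/n}$ for $k$ of order $\sqrt n$, in agreement with the theorem.

We turn to the diagonal of the kernel.

**Theorem 3.2.** *Assume (C2) and (C3), and let $\kappa>0$ and $r=\kappa d$. Then (1.1) holds at each $\theta_0\in\Omega$ for which $\Psi_r(\theta_0)<\infty$. In particular, it holds*

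(a) *at every $\theta_0$ if $r<2$, or if $r\ge 2$ and $\mu_{r'}$ is bounded for some $r'>r$;*

(b) *at almost every $\theta_0$ if $r\ge2$ and $\int_\Omega\mu_r\,d\theta<\infty$. This condition is automatic when $r=2$.*

*Proof.* See Appendix B. □

Combining these results extends (1.3) to smaller powers, for which rare samples can matter.

**Theorem 3.3.** *Assume (C2) and (C3), and let $1\le s\le d/2$. If $\int_\Omega\mu_{d/s}^s\,d\theta<\infty$, then (1.3) holds. This condition is automatic when $s=d/2$.*

*Proof.* See Appendix B. □

## 4. Implications of the results

### 4.1 The moment conditions cannot be lowered

Our conditions need not be necessary in each individual family, but their orders are optimal. To see this, consider measurements of random, recorded precision. Let $\Omega=(0,1)^d$ with the uniform prior, and let

$$X_1=(R,\ \theta+Z/R),\tag{4.1}$$

where $R\ge1$ is independent of $Z$ and has a known law with $ER^2<\infty$. The score is $RZ$, the information is $ER^2$ times the identity, and (C2) holds.

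**Proposition 4.1.** *Consider the family (4.1).*

(a) *Let $\kappa d\ge2$. If $ER^{\kappa d}<\infty$, then (1.1) holds at every $\theta_0$. Otherwise its left side is infinite for every $n$ and every $\theta_0$.*

(b) *Let $1\le s<d/2$ and $P(R>t)=t^{-d/s}$ for $t\ge1$. Then $\mu_r$ is bounded for every $r<d/s$, but $\operatorname{tr}K_n^s=\infty$ for every $n$.*

*Proof.* (a) If $ER^{\kappa d}<\infty$, Proposition 2.1(b) makes $\Psi_{\kappa d}$ finite at some point. Since $q(\theta_0,\theta)$ is bounded and depends only on $\theta-\theta_0$, the function $\Psi_{\kappa d}$ is then finite everywhere. Theorem 3.2 applies.

For the converse, put $S=\sum_iR_i^2$. The posterior is a normal law of precision $S$ conditioned on $\Omega$, and conditioning increases the density at $\theta_0$. Hence

$$w(\theta_0\mid X^n)\ge(S/2\pi)^{d/2}e^{-|Z'|^2/2},$$

where $Z'$ is standard normal and independent of $S$. The $\kappa$-th moment is therefore at least $cER^{\kappa d}$.

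(b) Let $K^{(v)}$ be the operator for one normal observation of fixed precision $v$. The quantity $\langle f,K_nf\rangle$ is the mean square of a posterior mean, so it increases when the data become more informative. Thus, for each integer $v\ge1$,

$$K_n\ge K_1=EK^{(R^2)}\ge P(R^2\ge v)K^{(v)}=v^{-d/(2s)}K^{(v)}.$$

By sufficiency, $K^{(v)}$ is also the operator for $v$ observations of unit precision. By Theorem 3.1 it has at least $cv^{d/2}$ eigenvalues above $1/2$ when $v$ is large. The min–max principle gives $\lambda_k\ge ck^{-1/s}$ for all large $k$, so $\sum_k\lambda_k^s=\infty$. □

In (4.1) the Hessian of the log likelihood is $-R^2$ times the identity. If $d\ge5$ and $P(R>t)=t^{-5}$, the family meets the moment conditions that Clarke and Sun (1999, Section 2) place on the derivatives of the log likelihood. Yet its expected posterior at the true value is infinite. Their remainder therefore cannot be discarded under those conditions alone.

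The exceptional set in Theorem 3.2(b) is also unavoidable.

**Proposition 4.2.** *Let $r=\kappa d\ge2$. There is a family satisfying (C2), with $\mu_r$ bounded and a uniform prior, such that $E_0w(0\mid X^n)^\kappa=\infty$ for every $n$.*

*Proof.* Let $\Omega$ be the unit ball. Take a smooth function $0\le b\le1$ that equals one on $|\theta|\le1/2$ and zero on $|\theta|\ge1$. Let $X_1=(Y,J)$, where $Y=\theta+Z$ and, independently,

$$P_\theta(J=j)=j^{-1}2^{-jr}b(2^j\theta)^r,\qquad j\ge1.$$

The remaining mass, which is at least $2/3$, is placed at $J=0$.

For $j\ge1$, the gradient of $P_\theta(J=j)^{1/2}$ is continuous, is $O(j^{-1/2})$, and vanishes outside the annulus $2^{-j-1}<|\theta|<2^{-j}$. These annuli are disjoint, so the sequence of gradients is continuous in $\ell^2$. This gives (C1), and the normal component then gives (C2). The value $j$ contributes at most $Cj^{-1}|\nabla b(2^j\theta)|^r$ to the $r$-th moment of the score of $J$. So $\mu_r$ is bounded.

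On the event $J_1=j\ge1$,

$$p_\theta(X^n)/p_0(X^n)\le(3/2)^ne^{\sum_i|Y_i|}\,1\{|\theta|\le2^{-j}\}.$$

Hence $w(0\mid X^n)\ge c_n2^{jd}e^{-\sum_i|Y_i|}$ on that event. The $\kappa$-th moment is at least a positive multiple of $\sum_jj^{-1}2^{-jr}2^{j\kappa d}=\infty$. □

### 4.2 Chi-squared and Rényi information

By (2.2), $\operatorname{tr}K_n-1$ is the Chi-squared divergence between the joint law of $(\theta,X^n)$ and the product of its marginals. This is the type of criterion used for reference priors by Clarke and Sun (1997). Its decomposition into canonical correlations underlies the feature selection method of Huang et al. (2019).

Assume (C2) and (C3), and if $d\ge3$ assume also that $\int_\Omega\mu_d\,d\theta<\infty$. Theorems 3.1 and 3.3 give

$$\frac{\sum_k\lambda_k1\{\lambda_k>e^{-u}\}}{\sum_k\lambda_k}\to P(\chi^2_d\le2u).$$

Together with (1.2), this tells us how many canonical variables are needed to retain any fixed fraction of the Chi-squared information. Without the moment condition the numerator behaves in the same way, but the denominator can be infinite.

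Finally, wherever Theorem 3.2 applies, the Rényi divergence of order $1+\kappa$ satisfies

$$D_{1+\kappa}(P_{\theta_0}^n\,\|\,M_n)=\frac d2\log\frac n{2\pi}+\log\frac{|I(\theta_0)|^{1/2}}{w(\theta_0)}-\frac d{2\kappa}\log(1+\kappa)+o(1).$$

Under (C2) and (C3) alone, this expansion holds at every $\theta_0$ for orders strictly between $1$ and $1+2/d$, and almost everywhere at order $1+2/d$. By Proposition 4.1 the divergence can be infinite at every higher order.

## Appendix A: Proofs from Section 2

**Proof of Proposition 2.1.** Put $g(\theta,x)=|\ell_\theta(x)|\,p_\theta(x)^{1/r}$ for $\theta\in\Omega$, and $g=0$ otherwise. Then $\int g^rd\nu=\mu_r$ on $\Omega$.

Fix $\theta_0$ and $\theta=\theta_0+\rho e$ in $\Omega$, with $|e|=1$. Along the segment joining them, $\sqrt p$ is the integral in $L^2(\nu)$ of its derivative. By Fubini's theorem, for almost every $x$ there is an absolutely continuous function $v$ on $[0,\rho]$ with two properties. It equals $p_{\theta_0+te}(x)^{1/2}$ at both endpoints and for almost every $t$, and it satisfies $v'=\frac12(e^\top\ell)v$. Differentiating $(v^2+\varepsilon)^{1/r}$ and letting $\varepsilon\to0$ gives

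$$|p_\theta(x)^{1/r}-p_{\theta_0}(x)^{1/r}|\le\frac1r\int_0^\rho g(\theta_0+te,x)\,dt.\tag{A.1}$$

On the event defining $q(\theta_0,\theta)$, the left side is at least $(1-2^{-1/r})p_{\theta_0}(x)^{1/r}$. Raise (A.1) to the power $r$, apply Jensen's inequality and integrate over that event. This proves (a).

For (b) we adapt the use of directional maximal functions in Nguyen (2006). Let $\mathcal M_e$ be the one-dimensional Hardy–Littlewood maximal operator in the variable $\theta$ and the direction $e$. By (A.1),

$$q(\theta_0,\theta_0+\rho e)\le P_{\theta_0}\big\{\rho\,\mathcal M_eg(\theta_0,X_1)\ge c\,p_{\theta_0}(X_1)^{1/r}\big\}.$$

Integrating against $\rho^{-r-1}d\rho\,de$ yields

$$\Psi_r(\theta_0)\le C\int_{|e|=1}\int\{\mathcal M_eg(\theta_0,x)\}^r\,\nu(dx)\,de.$$

Fefferman and Stein (1971, Lemma 1) proved that $\int(\mathcal Mg)^r\phi\le C\int|g|^r\mathcal M\phi$ for $r>1$ and $\phi\ge0$. We apply this on each line parallel to $e$, for each $x$. If $s'\in(1,\infty]$ is conjugate to $s$, we obtain

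$$\int_\Omega\Psi_r\,\phi\,d\theta\le C\int_{|e|=1}\int_\Omega\mu_r\,\mathcal M_e\phi\,d\theta\,de\le C\|\mu_r\|_{L^s(\Omega)}\|\phi\|_{L^{s'}},$$

because $\mathcal M_e$ is bounded on $L^{s'}$. Duality gives (b). □

**Proof of Proposition 2.2.** Put $\Lambda_n(\theta)=p_\theta(X^n)/p_{\theta_0}(X^n)$, so that

$$w(\theta_0\mid X^n)=w(\theta_0)\Big/\int_\Omega\Lambda_nw\,d\theta.$$

For $0<\rho\le1$, let $B_\rho=\Omega\cap\{|\theta-\theta_0|<\rho\}$. Convexity gives $|B_\rho|\ge c\rho^d$, uniformly in $\theta_0$.

Fix $\beta>0$. If $\Lambda_n\ge\beta$ on at least half of $B_\rho$, then $w(\theta_0\mid X^n)\le C_1\rho^{-d}$, where $C_1$ depends only on $\Omega$, $\beta$ and $\sup w/\inf w$. By Markov's inequality,

$$P_{\theta_0}\{w(\theta_0\mid X^n)>C_1\rho^{-d}\}\le\frac2{|B_\rho|}\int_{B_\rho}P_{\theta_0}\{\Lambda_n(\theta)<\beta\}\,d\theta.\tag{A.2}$$

For (a), take $n=1$ and $\beta=1/2$, and integrate (A.2) against $\rho^{-r-1}d\rho$ over $(0,1)$. By Fubini's theorem the right side gives at most $C\Psi_r(\theta_0)$.

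For (b), we truncate as in Fuk and Nagaev (1971). Let $|\theta-\theta_0|\le t/\sqrt n$, with $t\le1/2$. Put $\eta=(p_\theta/p_{\theta_0})^{1/2}(X_1)-1$ and $H=H(\theta,\theta_0)$. Then $E\eta=-H^2/2$ and $E\eta^2\le H^2$. For $\gamma\ge1$ we have, with an absolute constant,

$$(1+\eta)^{-2\gamma}\,1\{(1+\eta)^2\ge\tfrac12\}\le1-2\gamma\eta+C4^\gamma\eta^2 .$$

Where the indicator is one, this follows from Taylor's theorem, since the second derivative is at most $2\gamma(2\gamma+1)2^{\gamma+1}$. Elsewhere $\eta<0$ and the right side is positive.

The left side therefore has expectation at most $1+C4^\gamma H^2$. Separating the event that some factor of $\Lambda_n(\theta)$ is below $1/2$, we get

$$P_{\theta_0}\{\Lambda_n(\theta)<\beta\}\le nq(\theta_0,\theta)+\beta^\gamma\exp(C4^\gamma nH^2).$$

Choose $2^\gamma=1/t$ and $\beta=2^{-(r+1)}$. By (2.1), the last term is at most $Ct^{r+1}$. Now (A.2), with $\rho=t/\sqrt n$, gives

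$$P_{\theta_0}(\xi_n>C_1t^{-d})\le Ct^{r+1}+Cn\rho^{-d}\int_{B_\rho}q(\theta_0,\theta)\,d\theta.$$

Integrate against $rC_1^\kappa t^{-r-1}dt$ over $(0,\tau)$. The left side becomes $E_{\theta_0}(\xi_n^\kappa-C_1^\kappa\tau^{-r})_+$. The first term on the right gives $C\tau$. Changing variables to $\rho$ and using Fubini's theorem, the second gives at most $Cn^{1-r/2}\Psi_r(\theta_0,\tau/\sqrt n)$. □

## Appendix B: Proofs from Section 3

In this appendix, the norm of a signed measure is its total variation. Put

$$\Delta_{n,\theta}=n^{-1/2}I(\theta)^{-1}\sum_i\ell_\theta(X_i).$$

We use the Bernstein–von Mises theorem in the following form (van der Vaart (1998), Theorem 10.1 and Lemma 10.6). Under (C2) and (C3), for every $\theta_0\in\Omega$,

$$\big\|\mathcal L\big(\sqrt n(\theta-\theta_0)\mid X^n\big)-N\big(\Delta_{n,\theta_0},I(\theta_0)^{-1}\big)\big\|\to0\tag{B.1}$$

in $P_{\theta_0}$-probability. The uniformly consistent tests required there exist because the family is continuous and identifiable on the compact set $\bar\Omega$.

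**Proof of Theorem 3.1.** We compute traces of powers, following the method of Kac et al. (1953) for Toeplitz forms.

*Step 1: approximation by step functions.* Partition $\mathbb R^d$ into the half-open cubes of the grid $h\mathbb Z^d$, with $h\le1$. Let $\Pi$ be the orthogonal projection in $L^2(W)$ onto functions that are constant on each cube. Its rank is at most $Ch^{-d}$.

If $\theta,\theta'\in\Omega$ lie in the same cube, the Cauchy–Schwarz inequality and (2.1) give

$$|E_\theta T-E_{\theta'}T|^2\le2nH(\theta,\theta')^2(E_\theta T^2+E_{\theta'}T^2)\le Cnh^2(E_\theta T^2+E_{\theta'}T^2).$$

Averaging over pairs in each cube shows that

$$\|(1-\Pi)A_n\|_{\rm op}^2\le Cnh^2.\tag{B.2}$$

So $K_n$ is compact. Choosing $h$ of order $k^{-1/d}$, with $\operatorname{rank}\Pi<k$, gives

$$\lambda_k\le\min(1,Cnk^{-2/d}).\tag{B.3}$$

In particular, $\operatorname{tr}K_n^s\le Cn^{d/2}$ for $s>d/2$.

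Now fix $\delta>0$, take $h=\delta/\sqrt n$, and let $j>d/2+1$ be an integer. A unit eigenfunction $f_k$ with $\lambda_k>0$ has the form $\lambda_k^{-1/2}A_nT_k$ with $\|T_k\|=1$. By (B.2),

$$0\le\operatorname{tr}K_n^j-\operatorname{tr}(\Pi K_n^j)=\sum_k\lambda_k^j\|(1-\Pi)f_k\|^2\le C\delta^2\operatorname{tr}K_n^{j-1}\le C\delta^2n^{d/2}.\tag{B.4}$$

*Step 2: the local behavior of the chain.* Let $\Theta_0,\Theta_1,\dots$ be the stationary Markov chain with kernel $K_n$ and marginal $W$. Let $e_n(W)$ be the expectation of the left side of (B.1) when $\theta_0$ is drawn from $W$. Under (C3), $e_n(W)\to0$ by dominated convergence.

For a general $W$, choose $W'$ satisfying (C3). Comparing the two joint densities of parameter and data gives

$$\int\|W(\cdot\mid x^n)-W'(\cdot\mid x^n)\|\,dM_n\le2\|W-W'\|.$$

The normal law in (B.1) does not depend on the prior, so $e_n(W)\le e_n(W')+4\|W-W'\|$. Since $\|W-W'\|$ can be made arbitrarily small, $e_n(W)\to0$.

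By the central limit theorem and Scheffé's lemma, $E_\theta N(\Delta_{n,\theta},I(\theta)^{-1})$ tends to $N(0,2I(\theta)^{-1})$ in total variation. Hence

$$D_n(\theta)=\big\|\mathcal L\big(\sqrt n(\Theta_1-\theta)\mid\Theta_0=\theta\big)-N(0,2I(\theta)^{-1})\big\|$$

satisfies $\int D_n\,dW\to0$.

Given the past, the law of $\sqrt n(\Theta_i-\Theta_{i-1})$ differs from $N(0,2I(\Theta_0)^{-1})$ by at most

$$D_n(\Theta_{i-1})+\big\|N(0,2I(\Theta_{i-1})^{-1})-N(0,2I(\Theta_0)^{-1})\big\|.$$

The mean of the first term tends to zero by stationarity. So does the mean of the second, because $\Theta_{i-1}-\Theta_0\to0$ in probability and $I$ is continuous. Summing over $i\le j$, we find that

$$\big\|\mathcal L\big(\sqrt n(\Theta_j-\theta)\mid\Theta_0=\theta\big)-N(0,2jI(\theta)^{-1})\big\|\to0\tag{B.5}$$

in $W$-measure. As $w>0$ almost everywhere, this also holds in Lebesgue measure on $\Omega$.

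*Step 3: traces.* Write $Q(\theta)$ for the cube containing $\theta$, and put $g_h(\theta)=h^dw(\theta)/W(Q(\theta))$. Then

$$h^d\operatorname{tr}(\Pi K_n^j)=\int_\Omega P\{\Theta_j\in Q(\theta)\mid\Theta_0=\theta\}\,g_h(\theta)\,d\theta.$$

The Lebesgue differentiation theorem gives $g_h\to1$ almost everywhere. Also, $\int_\Omega g_h$ is $h^d$ times the number of cubes meeting $\Omega$, which tends to $|\Omega|$. So $g_h\to1$ in $L^1(\Omega)$.

By (B.5), the conditional probability differs from $F(\theta,\{\theta/h\})$ by a term that tends to zero in measure. Here $\{\cdot\}$ denotes the coordinatewise fractional part, and

$$F(\theta,y)=P\big\{\delta y+\sqrt{2j}\,I(\theta)^{-1/2}Z\in[0,\delta)^d\big\}.$$

Since $F$ is bounded and continuous, a Riemann sum argument gives

$$n^{-d/2}\operatorname{tr}(\Pi K_n^j)\to\delta^{-d}\int_\Omega\int_{[0,1]^d}F(\theta,y)\,dy\,d\theta.$$

As $\delta\to0$, the function $\delta^{-d}F(\theta,y)$ tends to $(4\pi j)^{-d/2}|I(\theta)|^{1/2}$ and is bounded by it. Together with (B.4), this proves

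$$n^{-d/2}\operatorname{tr}K_n^j\to V(4\pi j)^{-d/2}=c_V\int_0^\infty e^{-ju}\,d(u^{d/2}),\qquad c_V=\frac{V(4\pi)^{-d/2}}{\Gamma(1+d/2)}.$$

*Step 4: counting.* Fix an integer $j_0>d/2+1$. By Step 3, all moments of the finite measures $n^{-d/2}\sum_k\lambda_k^{j_0}\delta_{\lambda_k}$ on $[0,1]$ converge. These measures therefore converge weakly to the image of $c_Ve^{-j_0u}d(u^{d/2})$ under $u\mapsto e^{-u}$, which has no atoms. Consequently, for all $s\ge0$ and $u>0$,

$$n^{-d/2}\sum_k\lambda_k^s\,1\{\lambda_k>e^{-u}\}\to c_V\int_0^ue^{-sv}\,d(v^{d/2}).\tag{B.6}$$

The case $s=0$ is (1.2), and inverting it gives the limit of $\lambda_k$.

For $s>0$, eigenvalues that are at most $e^{-u}$ and have index at most $bn^{d/2}$ contribute at most $be^{-su}n^{d/2}$ to the power sum. So (1.3) follows from (B.6) whenever

$$\lim_{b\to\infty}\limsup_{n\to\infty}\;n^{-d/2}\sum_{k>bn^{d/2}}\lambda_k^s=0.\tag{B.7}$$

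For $s>d/2$, (B.7) follows from (B.3). □

**Proof of Theorem 3.2.** We first find the limit law of $\xi_n$. Let $\varphi_n$ be the density of $N(\Delta_{n,\theta_0},I(\theta_0)^{-1})$, and put $L_n(u)=\Lambda_n(\theta_0+u/\sqrt n)$. Local asymptotic normality gives, for each $u$,

$$L_n(u)-\varphi_n(u)/\varphi_n(0)\to0$$

in probability. The variables $L_n(u)$ are nonnegative, have means at most one, and converge in law to a variable of mean one. They are therefore uniformly integrable.

On the event $|\Delta_{n,\theta_0}|\le b$, the ratio $\varphi_n(u)/\varphi_n(0)$ is bounded uniformly over $|u|\le1$. Taking expectations on this event, using dominated convergence in $u$, and letting $b\to\infty$ shows that

$$\int_{|u|\le1}|L_n(u)-\varphi_n(u)/\varphi_n(0)|\,du\to0$$

in probability. Now

$$W\{\sqrt n|\theta-\theta_0|\le1\mid X^n\}=\xi_n\int_{|u|\le1}L_n(u)\,\frac{w(\theta_0+u/\sqrt n)}{w(\theta_0)}\,du.$$

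By (B.1), the left side is $\int_{|u|\le1}\varphi_n+o_p(1)$, which is bounded away from zero in probability. It follows that $\xi_n=\varphi_n(0)+o_p(1)$. Thus $\xi_n$ converges in law to

$$(2\pi)^{-d/2}|I(\theta_0)|^{1/2}e^{-|Z|^2/2}.$$

Since $Ee^{-\kappa|Z|^2/2}=(1+\kappa)^{-d/2}$, it remains to show that $\xi_n^\kappa$ is uniformly integrable.

If $r<2$, Proposition 2.1(a) gives $q(\theta_0,\theta)\le C|\theta-\theta_0|^2$. The right side of (2.3) is then at most $C\tau+C\tau^{2-r}$. If $r\ge2$, it is at most $C\tau+C\Psi_r(\theta_0,\tau)$. In both cases the bound is independent of $n$, and it tends to zero with $\tau$ provided $\Psi_r(\theta_0)<\infty$. This proves (1.1).

Statements (a) and (b) follow from parts (a) and (b) of Proposition 2.1, the latter with $s=1$. □

**Proof of Theorem 3.3.** Put $\kappa=1/s$ and $r=d/s\ge2$. By Proposition 2.1(b), $\Psi_r\in L^s(\Omega)$.

If $s=1$, then (2.3) with $\tau=1/2$ gives $E_\theta\xi_n\le C\{1+\Psi_d(\theta)\}$. The result follows from (2.2), Theorem 3.2 and dominated convergence.

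Let $s>1$. Take $G=\{w(\theta\mid x^n)>Ln^{d/2}\}$, where $L^{1/s}=2C\tau^{-r}$ and $C$ is the constant in (2.3). On $G$ we have $\xi_n^{1/s}\le2(\xi_n^{1/s}-C\tau^{-r})_+$. So (2.3) and (2.4) give

$$n^{-d/2}\|A_G\|_{2s}^{2s}\le\int_\Omega\{2C\tau+2C\Psi_r(\theta,\tau)\}^s\,d\theta=:\varepsilon(\tau).$$

By dominated convergence, $\varepsilon(\tau)\to0$ as $\tau\to0$.

The remainder $A'=A_n-A_G$ satisfies $\|A'\|_2^2\le L|\Omega|n^{d/2}$. Its singular values therefore obey $\sigma_k(A')^2\le L|\Omega|n^{d/2}/k$. Using the inequality $\lambda_{2k-1}^{1/2}\le\sigma_k(A_G)+\sigma_k(A')$, we obtain for every integer $N\ge1$

$$\sum_{k>2N}\lambda_k^s\le C\varepsilon(\tau)n^{d/2}+C(Ln^{d/2})^sN^{1-s}.$$

Take $N=\lfloor bn^{d/2}/2\rfloor$, and let $n\to\infty$, then $b\to\infty$, and then $\tau\to0$. This proves (B.7), and hence (1.3). □
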